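\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\def\bp{\boldsymbol{p}}
\def\bq{\boldsymbol{q}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bo{{\boldsymbol{\omega}}}
\def\phat{\widehat{\boldsymbol{p}}}
\def\qhat{\widehat{\boldsymbol{q}}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\Reg{\mathcal{R}}
\def\MVC{\mathcal{C}^{\star}_{\alpha}}

\title{A Grid Test for the\\ Minimum Volume Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

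\begin{abstract}
Many A/B tests and bandit algorithms stop when two confidence sets separate. For the multinomial parameter, the sets of least average volume are level-sets of an exact $p$-value, and the jumps of this function make separation hard to verify. Lin, Li, Pimentel-Alarc\'on and Malloy \cite{lin2022} treated three categories by enumerating and covering the regions on which the $p$-value is continuous. This paper gives a short, elementary proof of their result, for any number of categories. A small slack in the two inequalities that define the confidence set absorbs the jumps: two sets are disjoint exactly when, on some uniform grid, no point passes the relaxed test for both outcomes. An explicit stopping rule makes this a decision procedure with no tolerance and no undecided cases. The enumeration and covering, which the test does not need, follow in a few lines from scale invariance.
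\end{abstract}

\section{Introduction}
The number of samples needed to tell two populations apart depends on how tight their confidence sets are. For categorical data, the tightest sets on average are known. They go back to Sterne \cite{sterne} and Crow \cite{crow} in the binomial case, were proposed for the multinomial parameter in \cite{chafai}, and were shown in \cite{malloy} to minimize average volume.

These \emph{minimum volume confidence sets} (MVCs) are awkward to use. Membership of one parameter is a finite computation \cite{resin}, but an A/B test asks whether \emph{any} parameter belongs to the sets of both outcomes. The sets can be disconnected and can overlap in a very small region, so checking membership on a grid does not prove that they are disjoint.

Prior work \cite{lin2022} addresses this for three categories. It finds the sets on which the $p$-value is continuous by geometric programming and vertex enumeration. It covers them by computing distances to their curved boundaries, which requires solving polynomial systems. It then refines the covers until a Lipschitz bound settles the question, without proving that the refinement ends. Covering for more categories is left open. Recent work \cite{lin2026} avoids the covers and allows any number of categories. It passes to log-odds coordinates, restricts to a compact domain, triangulates adaptively, bounds the $p$-value on each cell by concavity, and treats the faces of the simplex separately. That algorithm is proved sound, but may answer ``uncertain.''

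This paper shows that the discontinuities need not be located at all. A parameter belongs to an MVC when \emph{some} set of outcomes, none likelier than the observation, has probability at least $\alpha$. If we keep that set fixed while rounding the parameter to a grid, each of these inequalities changes only slightly. Together with compactness, this gives a test (Cor.~\ref{cor:grid}) that settles every instance certified by the algorithm of \cite{lin2026}. One further estimate (Prop.~\ref{prop:gap}) settles all remaining instances. Separately, we enumerate and cover the continuity sets in every dimension by dropping the constraint that the coordinates sum to one.

Several ingredients are borrowed. The log-linear form of likelihood comparisons is used in \cite{lin2022,lin2026}. The proof of Prop.~\ref{prop:gap} adapts the deformation method of Hanzon and Jibetean \cite{hanzon} and Jeronimo and Perrucci \cite{jp}; see \cite{jpt} for more general bounds. Decidability alone also follows from Tarski's theorem \cite{tarski}. None of these results is assumed below.

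\section{Notation and Basic Definitions}
Fix $k\geq2$ categories and a sample size $n\geq1$. Write $\Delta_k$ for the probability simplex in $\R^k$, $\Delta_{k,\eta}$ for its points with coordinates in $\eta^{-1}\Z$, and $\R^{k+}$ for the vectors with positive coordinates. The possible empirical distributions, or \emph{outcomes}, form $\Delta_{k,n}$, and there are $m=\binom{n+k-1}{k-1}\leq k^n$ of them. Under the parameter $\bp$, the outcome $\qhat$ has probability
\begin{align*}
\PP_{\bp}(\qhat)=n!\prod_{i=1}^k\frac{p_i^{n\widehat q_i}}{(n\widehat q_i)!}.
\end{align*}
For $\cS\subset\Delta_{k,n}$, the sum $\PP_{\bp}(\cS)$ of these terms is a polynomial in $\bp$ of degree at most $n$. Its coefficients are non-negative integers with sum at most $k^n$.

\begin{defi}($p$-value; MVC \cite{malloy})
For an outcome $\phat$ and $\alpha\in(0,1)$, let
\begin{align*}
\rho_{\phat}(\bp)&=\PP_{\bp}\big(\{\qhat:\PP_{\bp}(\qhat)\leq\PP_{\bp}(\phat)\}\big),\\
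\MVC(\phat)&=\{\bp\in\Delta_k:\rho_{\phat}(\bp)\geq\alpha\}.
\end{align*}
\end{defi}

\begin{defi}(Continuity set \cite{lin2022})\label{def:cont}
Let $\qhat_1,\dots,\qhat_{m-1}$ be the outcomes other than $\phat$, and put $f_\ell(\bp)=1-\PP_{\bp}(\phat)/\PP_{\bp}(\qhat_\ell)$ on $\R^{k+}$. For $\bo\in\{-1,1\}^{m-1}$, let
\begin{align*}
\cK_\bo=\{\bu\in\R^{k+}:\omega_\ell f_\ell(\bu)>0\text{ for all }\ell\}
\end{align*}
and $\Reg_\bo=\cK_\bo\cap\Delta_k$. The non-empty $\Reg_\bo$ are the {\bf continuity sets} of $\phat$.
\end{defi}

\begin{defi}(Cover \cite{lin2022})
A set $\cG\subset\Delta_{k,\eta}$ is an {\bf $(\epsilon,\delta)$-cover} of $\mathcal{A}\subset\Delta_k$ if, in Euclidean distance, each point of $\mathcal{A}$ is within $\epsilon$ of a point of $\cG$, and each point of $\cG$ is within $\delta$ of a point of $\mathcal{A}$.
\end{defi}

Allowing zero coordinates in Def.~\ref{def:cont}, where the strict inequalities make sense, would only add limit points to $\Reg_\bo$. This affects neither emptiness nor covers.

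The main result of \cite{lin2022} is spread over its Algs.~1 and~2, Cor.~4 and Sec.~IV, with covering and testing restricted to $k=3$. We prove it in the following form.

\begin{thm}\label{thm:main}
Let $k\geq2$ and $n\geq1$. Let $\alpha\in(0,1)$ and $\epsilon>0$ be rational, let $\delta\geq\epsilon$, and put $\eta_\epsilon=\lceil\sqrt{k}/\epsilon\rceil$. For any outcomes $\phat,\phat_1,\phat_2$, finitely many operations on rational numbers suffice to
\begin{enumerate}
\item[(a)] list the continuity sets of $\phat$;
\item[(b)] find an $(\epsilon,\delta)$-cover of each of them in $\Delta_{k,\eta_\epsilon}$;
\item[(c)] decide whether $\MVC(\phat_1)$ and $\MVC(\phat_2)$ are disjoint;
\item[(d)] find an $(\epsilon,\delta)$-cover of $\MVC(\phat)$ in $\Delta_{k,\eta_\epsilon}$.
\end{enumerate}
\end{thm}

Parts (a) and (b) are proved in Sec.~\ref{sec:geom}, and parts (c) and (d) independently in Sec.~\ref{sec:ab}. We use two standard facts. The first is systematic sampling \cite{madow}.

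\begin{obs}(Rounding)\label{obs:round}
For each $\bp\in\Delta_k$ there is a $\bq\in\Delta_{k,\eta}$ with $\|\bp-\bq\|_\infty<1/\eta$ and $\|\bp-\bq\|_2\leq\sqrt{k}/(2\eta)$.
\begin{proof}
Let $s_i=\eta(p_1+\dots+p_i)$, with $s_0=0$. For $U$ uniform on $[0,1)$, set $\eta q_i=\lfloor s_i+U\rfloor-\lfloor s_{i-1}+U\rfloor$. These integers sum to $\eta$. The $i$th equals $\lfloor\eta p_i\rfloor$ or $\lceil\eta p_i\rceil$, and has mean $\eta p_i$ and variance at most $1/4$. Hence $\|\bp-\bq\|_2^2\leq k/(4\eta^2)$ for some value of $U$.
\end{proof}
\end{obs}

\begin{obs}(Coupling)\label{obs:couple}
For $\bp,\bq\in\Delta_k$ and $\cS\subset\Delta_{k,n}$,
\begin{align*}
|\PP_{\bp}(\cS)-\PP_{\bq}(\cS)|\leq\tfrac{n}{2}\|\bp-\bq\|_1.
\end{align*}
\begin{proof}
Couple a draw from $\bp$ and a draw from $\bq$ so that they agree with probability $\sum_i\min(p_i,q_i)=1-\frac12\|\bp-\bq\|_1$. Take $n$ independent such pairs and apply a union bound.
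\end{proof}
\end{obs}

\section{Geometry of the Continuity Sets}\label{sec:geom}
The probabilities of any two outcomes are monomials of the same degree, so their ratio is unchanged by scaling. Thus, for $\bu\in\R^{k+}$,
\begin{align}\label{eqn:cone}
\bu\in\cK_\bo\quad\Longleftrightarrow\quad\bu/\|\bu\|_1\in\Reg_\bo.
\end{align}
We may therefore work with the cone $\cK_\bo$. It is defined by \emph{monomial inequalities}, meaning inequalities $c\,u_1^{d_1}\cdots u_k^{d_k}<1$ with rational $c>0$ and $d_i\in\Z$.

\subsection{Identifying Continuity Sets}
Such systems are solved by Fourier--Motzkin elimination \cite{schrijver}, written multiplicatively to keep the arithmetic exact.

\begin{obs}\label{obs:fm}
Feasibility in $\R^{k+}$ of finitely many monomial inequalities can be decided in rational arithmetic.
\begin{proof}
Raise the inequalities to positive integer powers so that $u_k$ has exponent $0$ or $\pm d$ in each, for one $d\geq1$. Those involving $u_k$ now read $L<u_k^d$ or $u_k^d<R$, where $L$ and $R$ are positive monomials in the other variables. A suitable $u_k>0$ exists exactly when $L/R<1$ for all such pairs. This gives a monomial system with one variable fewer. After $k$ steps only comparisons of rational numbers remain.
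\end{proof}
\end{obs}

By \eqref{eqn:cone}, $\Reg_\bo$ is non-empty exactly when $\cK_\bo$ is. Applying Obs.~\ref{obs:fm} to each $\bo$ proves Thm.~\ref{thm:main}(a).

\subsection{Covering Continuity Sets}
Within $\R^{k+}$, an open box with rational sides is also defined by monomial inequalities, since lower bounds that are not positive can be omitted. So Obs.~\ref{obs:fm} decides whether a box meets $\cK_\bo$, which is all that Alg.~\ref{alg:cover} requires.

\begin{algorithm}
\caption{Cover a continuity set}\label{alg:cover}
\begin{algorithmic}[1]
\State \textbf{Input}: outcome $\phat$, signs $\bo$, precision $\epsilon$
\State set $\cG_\bo=\emptyset$ and $\nu=\lceil4k/\epsilon\rceil$
\For{$\bw\in\Delta_{k,\nu}$}
\If{some $\bu\in\cK_\bo$ has $\|\bu-\bw\|_\infty<1/\nu$}
\State add to $\cG_\bo$ a point of $\Delta_{k,\eta_\epsilon}$ nearest to $\bw$
\EndIf
\EndFor
\State \textbf{Return}: $\cG_\bo$
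\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:cover}
Alg.~\ref{alg:cover} returns an $(\epsilon,\epsilon)$-cover of $\Reg_\bo$.
\begin{proof}
By Obs.~\ref{obs:round}, line 5 moves $\bw$ by at most $\epsilon/2$. It suffices to show that the points $\bw$ selected in line 4 form an $(\epsilon/2,\epsilon/2)$-cover. Rounding any $\bp\in\Reg_\bo$ to $\Delta_{k,\nu}$ gives a selected point within $\epsilon/2$ of $\bp$. Conversely, if $\bu$ causes $\bw$ to be selected, then $\bp=\bu/\|\bu\|_1$ lies in $\Reg_\bo$ and
\begin{align*}
\|\bp-\bu\|_1=\big|1-\|\bu\|_1\big|\leq\|\bw-\bu\|_1\leq k/\nu.
\end{align*}
Hence $\|\bp-\bw\|_2\leq2k/\nu\leq\epsilon/2$.
\end{proof}
\end{cor}

This proves Thm.~\ref{thm:main}(b). On $\Reg_\bo$ the $p$-value is the polynomial $\PP_{\bp}(\{\phat\}\cup\{\qhat_\ell:\omega_\ell=-1\})$. By Obs.~\ref{obs:couple}, the values of this polynomial on $\cG_\bo$ give the $p$-value throughout $\Reg_\bo$ to within $n\sqrt{k}\,\epsilon/2$. The counts of regions and vertices in \cite{lin2022} are not needed here; they are recovered in App.~\ref{app:count}.

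\section{Applications: A/B Testing}\label{sec:ab}

\subsection{A Grid Test with Slack}
We loosen both inequalities in the definition of the MVC by the same amount.

\begin{defi}(Acceptance; survivor)
For $t\geq0$, a point $\bp\in\Delta_k$ is {\bf $t$-accepted} by $\phat$ if
\begin{align}\label{eqn:accept}
\PP_{\bp}\big(\{\qhat:\PP_{\bp}(\qhat)\leq\PP_{\bp}(\phat)+t\}\big)\geq\alpha-t.
\end{align}
A {\bf survivor} of the grid $\Delta_{k,\eta}$ is a point of that grid which is $(nk/\eta)$-accepted by both $\phat_1$ and $\phat_2$.
\end{defi}

The $0$-accepted points form $\MVC(\phat)$. Condition \eqref{eqn:accept} holds if and only if some $\cS\subset\Delta_{k,n}$, which we call a \emph{witness}, satisfies
\begin{equation}\label{eqn:witness}
\begin{aligned}
\alpha-\PP_{\bp}(\cS)&\leq t,\\
\PP_{\bp}(\qhat)-\PP_{\bp}(\phat)&\leq t\quad\text{for all }\qhat\in\cS.
\end{aligned}
\end{equation}
Indeed, the set in \eqref{eqn:accept} is the largest that satisfies the second line. Once the witness is fixed, every left side in \eqref{eqn:witness} is continuous in $\bp$.

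\begin{cor}\label{cor:grid}
Let $\alpha\in(0,1)$ be real. If $\MVC(\phat_1)$ and $\MVC(\phat_2)$ intersect, every grid has a survivor. If they are disjoint, only finitely many grids have one.
\begin{proof}
Let $\bp$ lie in both sets, with witnesses $\cS_1,\cS_2$ for $t=0$, and round $\bp$ to $\bq\in\Delta_{k,\eta}$. By Obs.~\ref{obs:round} and~\ref{obs:couple}, the probability of each fixed set changes by at most $nk/(2\eta)$. Each left side of \eqref{eqn:witness} contains at most two probabilities, so the same witnesses show that $\bq$ survives.

Conversely, suppose infinitely many grids have a survivor. There are finitely many pairs of witnesses and $\Delta_k$ is compact. Along some sequence $\eta\to\infty$, the survivors therefore share their witnesses and converge to a point $\bp$. Passing to the limit in \eqref{eqn:witness} shows that $\bp$ is $0$-accepted by both outcomes.
\end{proof}
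\end{cor}

\begin{algorithm}
\caption{Decide whether two MVCs intersect}\label{alg:ab}
\begin{algorithmic}[1]
\State \textbf{Input}: outcomes $\phat_1,\phat_2$, level $\alpha$
\For{$\eta=1,2,4,\dots$}
\State \textbf{if} $\Delta_{k,\eta}$ has no survivor, \textbf{return} \textsc{disjoint}
\State \textbf{if} a survivor lies in both MVCs, \textbf{return} \textsc{intersect}
\State \textbf{if} $\eta\geq nkB$ (see Cor.~\ref{cor:stop}), \textbf{return} \textsc{intersect}
\EndFor
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:ab} only evaluates \eqref{eqn:accept} at grid points; it never searches over witnesses. By Cor.~\ref{cor:grid}, lines 3 and 4 alone give the correct answer for every disjoint pair. They also do so whenever the intersection contains a non-empty relatively open subset of the simplex or of one of its faces, since the grids become dense in each face. This includes every instance certified in \cite{lin2026}, where a certificate of intersection is a whole cell.

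\subsection{A Stopping Rule}
An intersection might contain no grid point. Line 5 handles this case, using the fact that a polynomial system with bounded integer coefficients cannot be almost solvable without being solvable. Write $\|g\|$ for the sum of the absolute values of the coefficients of a polynomial $g$.

\begin{prop}\label{prop:gap}
Let $g_1,\dots,g_r\in\Z[x_1,\dots,x_k]$ have degree at most $n$, and let $H\geq\max(1,\sum_j\|g_j\|^2)$. Put
\begin{align}\label{eqn:B}
\Phi=\sum_j\max(g_j,0)^2,\quad B=(2nH)^{(kn+1)(2n+1)^k}.
\end{align}
Then $\mu=\inf_{\R^k}\Phi$ is either $0$ or at least $1/B$.
\end{prop}

\noindent The proof is in App.~\ref{app:gap}.

\begin{cor}\label{cor:stop}
Let $\alpha=a/b$ with positive integers $a<b$, and define $B$ by \eqref{eqn:B} with $H=24b^2k^{3n}$. If a grid with $\eta\geq nkB$ has a survivor, the two MVCs intersect.
\begin{proof}
Fix a survivor $\bq$ and its two witnesses. Take as the $g_j$ the left sides of both systems \eqref{eqn:witness}, multiplied by $b$, together with $-p_1,\dots,-p_k$ and $\pm(\sum_ip_i-1)$. There are at most $2m+k+4\leq6k^n$ of these integer polynomials, each of norm at most $2bk^n$. So Prop.~\ref{prop:gap} applies with the given $H$.

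Each $g_j(\bq)$ is at most $bnk/\eta\leq b/B$. Hence $\Phi(\bq)\leq H/B^2<1/B$, and $\mu=0$. The last $k+2$ polynomials make the sublevel-sets of $\Phi$ bounded, so $\Phi(\bp)=0$ for some $\bp$. This point lies in $\Delta_k$ and satisfies both systems with $t=0$.
\end{proof}
\end{cor}

Thus Alg.~\ref{alg:ab} always stops with the correct answer, which proves Thm.~\ref{thm:main}(c). The bound $B$ is enormous. It guarantees termination, and we make no claim of efficiency.

The test includes ties in likelihood, and these can decide the answer. Take $k=3$, $n=1$, $\alpha=2/3$, $\phat_1=[1,0,0]$ and $\phat_2=[0,1,0]$. Then $\rho_{\phat_j}(\bp)=1$ if $p_j$ is a largest coordinate, and $\rho_{\phat_j}(\bp)<2/3$ otherwise. The MVCs intersect in the segment $p_1=p_2\geq p_3$, which meets no continuity set. Alg.~\ref{alg:ab} finds a point of it at $\eta=2$.

\subsection{Covering the Confidence Set}
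The same test decides whether $\MVC(\phat)$ meets the cube $\|\bp-\bw\|_\infty\leq1/\eta_\epsilon$ around a point $\bw\in\Delta_{k,\eta_\epsilon}$. Take $\phat_1=\phat$, write $\alpha=a/b$ with $b$ divisible by $\eta_\epsilon$, and replace the system \eqref{eqn:witness} for $\phat_2$ by
\begin{align*}
\pm(p_i-w_i)-1/\eta_\epsilon\leq t,\qquad i=1,\dots,k.
\end{align*}
Rounding to $\Delta_{k,\eta}$ moves these left sides by less than $1/\eta$, so the proof of Cor.~\ref{cor:grid} applies. After multiplication by $b$ they are integer polynomials of norm at most $3b\leq2bk^n$, and the full list has at most $m+3k+3\leq6k^n$ members. So the proof of Cor.~\ref{cor:stop} applies too.

Keep each $\bw$ whose cube meets $\MVC(\phat)$. The cubes cover $\Delta_k$ by Obs.~\ref{obs:round}, and each lies within $\sqrt{k}/\eta_\epsilon\leq\epsilon$ of its center. The points kept therefore form an $(\epsilon,\epsilon)$-cover, which proves Thm.~\ref{thm:main}(d).

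\section{Summary}
Disjointness of two minimum volume confidence sets can be decided by evaluating a relaxed $p$-value on a uniform grid. The argument is the same for every number of categories, and needs no special treatment of ties or zero counts. Scale invariance also gives the covers of the continuity sets that \cite{lin2022} left open for $k>3$. A stopping rule of practical size for intersections that contain no grid point remains to be found.

\appendices

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}
We show that $\mu$ is a root of a non-zero integer polynomial of norm at most $B$. We use the inequality $\|gh\|\leq\|g\|\,\|h\|$ throughout.

For $\lambda=1,2,\dots$, let $\bx_\lambda$ minimize the coercive function
\begin{align*}
\lambda\Phi(\bx)+\frac{1}{2n+2}\sum_{i=1}^kx_i^{2n+2}.
\end{align*}
Comparison with any fixed $\by$ gives $\Phi(\bx_\lambda)\leq\Phi(\by)+O(1/\lambda)$, so $\Phi(\bx_\lambda)\to\mu$. Pass to a subsequence on which $J=\{j:g_j(\bx_\lambda)>0\}$ is constant, and let $F=\sum_{j\in J}g_j^2$. Then $\deg F\leq2n$ and $\|F\|\leq H$. The function $\Phi$ is differentiable, and has the same value and gradient as $F$ at $\bx_\lambda$. Hence $\bx_\lambda$ satisfies
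\begin{align}\label{eqn:rewrite}
x_i^{2n+1}=-\lambda\,\partial_iF(\bx),\qquad i=1,\dots,k.
\end{align}

Call a monomial in $\bx$ \emph{reduced} if all its exponents are at most $2n$, and let $\bv(\bx)$ be the vector of the $N=(2n+1)^k$ reduced monomials. Treat $\lambda$ as a variable. In each entry of $F\bv$, substitute \eqref{eqn:rewrite} once into every monomial that is not reduced, and repeat. The degree in $\bx$ is initially at most $2n+2nk$, and each substitution lowers it by at least two. So $kn$ rounds leave only reduced monomials. Each round multiplies the norm by at most $2nH$. We obtain an $N\times N$ matrix $M$ over $\Z[\lambda]$ such that
\begin{align*}
F(\bx_\lambda)\,\bv(\bx_\lambda)=M(\lambda)\,\bv(\bx_\lambda),
\end{align*}
and the norms in each row of $M$ sum to at most $H(2nH)^{kn}$.

Let $\chi(s,\lambda)=\det(sI-M(\lambda))$. This integer polynomial is monic in $s$, and expanding the determinant gives
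\begin{align*}
\|\chi\|\leq\big(1+H(2nH)^{kn}\big)^N\leq B.
\end{align*}
One entry of $\bv$ equals $1$, so $\bv(\bx_\lambda)$ is an eigenvector and $\chi(F(\bx_\lambda),\lambda)=0$. Let $Q(s)\lambda^d$ be the leading term of $\chi$ as a polynomial in $\lambda$. Dividing by $\lambda^d$ and letting $\lambda\to\infty$ gives $Q(\mu)=0$, where $Q\neq0$ and $\|Q\|\leq B$.

If $\mu=0$ or $\mu\geq1$ there is nothing more to prove. Otherwise, divide $Q$ by a power of $s$ so that $Q(0)\neq0$. Then $1\leq|Q(0)|=|Q(0)-Q(\mu)|\leq B\mu$. \qed

\section{Counting Regions and Vertices}\label{app:count}
The log-odds $z_i=\log(p_i/p_k)$, $i<k$, map $\Delta_k\cap\R^{k+}$ homeomorphically onto $\R^{k-1}$. By scale invariance, each equation $f_\ell=0$ becomes a hyperplane, as observed in \cite{lin2026}. The continuity sets become the convex cells of this arrangement, so each is a single connected region.

Let $r(h,d)$ be the largest number of cells formed by $h$ hyperplanes in $\R^d$. A new hyperplane adds one cell for each piece into which the others cut it. This gives the classical recursion $r(h,d)\leq r(h-1,d)+r(h-1,d-1)$, with $r(0,d)=r(h,0)=1$. There are therefore at most $\sum_{j=0}^{k-1}\binom{m-1}{j}$ regions. For $k=3$ this is at most $m^2\leq(n+2)^4/4$, compared with $8(n+2)^4$ in \cite{lin2022}.

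Finally, $k-1$ hyperplanes with independent normals meet in exactly one point. There are at most $\binom{m-1}{k-1}$ such vertices, which is half the bound in \cite{lin2022}.

\end{document}
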